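# On the Generalization Bound for Nadaraya-Watson Prescriptive Analytics: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava, Wang, Hanasusanto and Ho gave variance-dependent out-of-sample guarantees for the Nadaraya-Watson approximation of stochastic programs with side information. Their argument imports a moderate deviation principle for kernel regression. We give a short proof, with the same constant, that uses no large deviations theory. The upper bound follows from one Taylor expansion and Markov's inequality, and it holds for every sample size. The matching lower bound follows from the central limit theorem applied to blocks of the sample. The upper bound also yields the suboptimality guarantees for the variance-regularized problem, without the original tolerance parameter. The original statement omits the range conditions of the moderate deviation principle. We prove it on that entire range and show that none of these conditions can be dropped.

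Keywords: stochastic optimization; side information; Nadaraya-Watson estimator; Bernstein's inequality; moderate deviations; variance regularization

## 1 Introduction

A decision maker observes covariates $\gamma\in\mathbb R^p$ and then chooses $x\in\mathcal X\subseteq\mathbb R^d$, whose cost depends on a random vector $\tilde\xi\in\mathbb R^q$. She would like to solve

$$\min_{x\in\mathcal X}\ \Big\{\mu_x:=\mathbb E[\ell(x,\tilde\xi)\mid\tilde\gamma=\gamma]\Big\}.\tag{SO}$$

With only $n$ independent observations of $(\tilde\gamma,\tilde\xi)$, she replaces $\mu_x$ by its Nadaraya-Watson (NW) estimate $\hat\mu_x$ with bandwidth $h$.

The main result of Srivastava et al. (2021), cited below as [SWHH], quantifies the error of this replacement. Let $\sigma_x^2$ be the conditional variance of the cost. Let $N=nh^pg(\gamma)$ be the effective sample size, where $g$ is the scaled covariate density defined in Section 2. Their Proposition 1 states that

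$$\mathbb P\big(|\hat\mu_x-\mu_x|\ge\epsilon\big)=\exp\Big(-(1+o(1))\frac{N\epsilon^2}{\sigma_x^2}\Big).\tag{GB}$$

Their generalization bounds (Corollary 1, Theorems 2 and 3) and suboptimality bounds (Theorems 4 and 5) are all derived from (GB).

They deduce (GB) from a moderate deviation principle, their Theorem 1. That principle covers deviations $\epsilon=\epsilon_n$ in the range

$$\epsilon\to0,\qquad h^2/\epsilon\to0,\qquad N\epsilon^2\to\infty.\tag{R}$$

These conditions are missing from their Proposition 1, whose proof substitutes an $n$-dependent threshold into a limit that holds for a fixed threshold. They have to be restored.

**Example 1 (A Binary Loss).** Let $\tilde\gamma$ be standard normal and $\gamma=0$. Given $\tilde\gamma=t$, let the loss be $1$ with probability $\pi(t)$ and $0$ otherwise. The following instances satisfy the standing assumptions of [SWHH]; see Appendix B.

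- (a) For each fixed $\epsilon\in(0,1)$, (GB) fails even as an upper bound when $\pi$ is a sufficiently small positive constant.
- (b) If $\pi(t)=\frac12\cos^2t$, $h=n^{-1/6}$ and $\epsilon=h^2/2$, the left side of (GB) tends to $1$ and the right side to $0$.
- (c) If $\pi(t)=\cos^2t$, then $\sigma_x=0$, yet $\hat\mu_x<\mu_x$ with probability tending to $1$.

Remark 1 shows that the third condition in (R) is needed as well. The theorem we prove is therefore (GB) for $\sigma_x>0$ on the whole range (R), together with a finite-sample inequality that does not require these restrictions.

### 1.1 Literature Review

The NW approximation of (SO) goes back to Hannah et al. (2010), and Bertsimas and Kallus (2020) prove its consistency. The proof of (GB) in [SWHH] consists of checking the hypotheses of Theorem 2 of Mokkadem et al. (2008). That paper is based on the Gärtner-Ellis theorem. It also covers vector responses and signed kernels, which (GB) does not need and which we do not treat.

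Wang et al. (2024) give an elementary finite-sample bound for the spherical kernel by conditioning on the covariates and applying Hoeffding's inequality. Their bound has bias of order $h$ and does not involve the variance, so it does not imply (GB). A journal version of [SWHH] has also appeared. We have not seen its full text, and all numbering and comments here refer to the arXiv version of October 2021.

The devices we use are known. Louani (1999) and Joutard (2006) clear the denominator of the NW estimator as in (1) below, to study deviations of fixed size with one covariate; see the account in Mokkadem et al. (2008). Our upper bound follows the classical proof of Bernstein's inequality. The passage from the central limit theorem to a lower bound through blocks is the argument of de Acosta (1983). Section 4 follows the comparison argument of Maurer and Pontil (2009), as [SWHH] does, and controls the empirical variance in the manner of Audibert et al. (2009).

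### 1.2 Our Contributions

The proof rests on one observation. Once the denominator is cleared and the weights are suitably scaled, a single estimate (Lemma 1) gives both moments of the resulting summand, uniformly over all losses and in every dimension. The random denominator never has to be controlled.

1. We prove both directions of (GB) from this estimate. The only limit theorem used is Lyapunov's central limit theorem, and the upper bound does not need it.
2. We obtain finite-sample inequalities that imply the generalization and suboptimality bounds of [SWHH]. Their discretization of the variance, and the tolerance $\tau$ that it introduces, are not needed.
3. The same argument proves the moderate deviation principle that [SWHH] imports, including the case of unbounded functions.

Section 2 collects the background. Section 3 proves the generalization bounds, Section 4 treats the regularized problem, and Section 5 concludes. The appendices contain the moderate deviation principle and the details of Example 1. The main proof uses neither appendix.

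**Notation and terminology.** We write $\mathbb E_\gamma$ for expectation given $\tilde\gamma=\gamma$, and $\|\cdot\|$ for the Euclidean norm. The standard normal density is $\varphi$, and its upper tail is $\bar\Phi$. Limits are taken as $n\to\infty$ unless stated otherwise, and $a\sim b$ means $a/b\to1$. A statement containing $\pm$ holds for each sign separately. All functions are measurable, and $\delta\in(0,1)$.

## 2 Background

### 2.1 Nadaraya-Watson Kernel Regression

The observations $(\gamma^i,\xi^i)$, $i=1,\dots,n$, are i.i.d. with density $f$ on $\mathbb R^p\times\Xi$. Let $f_0$ be the marginal density of $\tilde\gamma$ at $\gamma$. As in [SWHH], the kernel is the probability density $\mathcal K(\theta)=e^{-\|\theta\|}/Z$. Put

$$\kappa=\int\mathcal K^2=\frac{2^{-p}}{Z},\qquad g(\gamma)=\frac{f_0}{2\kappa},\qquad N=nh^pg(\gamma).$$

We scale the kernel weights by $\kappa$, which leaves the NW estimator unchanged:

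$$W_i=\frac1\kappa\,\mathcal K\Big(\frac{\gamma-\gamma^i}{h}\Big)\in(0,2^p],\qquad \hat{\mathbb E}_\gamma[L]=\frac{\sum_iW_iL(\xi^i)}{\sum_iW_i}.$$

For a function $L$ on $\Xi$, let $\mu,\sigma$ be its mean and standard deviation under $\mathbb E_\gamma$, and let $\hat\mu,\hat\sigma$ be those under $\hat{\mathbb E}_\gamma$. A subscript $x$ indicates $L=\ell(x,\cdot)$. Since the weights are positive,

$$\hat\mu-\mu\ge\epsilon\iff\sum_{i=1}^nY_i\ge0,\qquad\text{where } Y_i=W_i\,\big(L(\xi^i)-\mu-\epsilon\big).\tag{1}$$

The $Y_i$ are i.i.d. We drop the index to denote a generic copy.

### 2.2 Probabilistic Tools

For $u\ge0$, Markov's inequality gives

$$\mathbb P\Big(\sum_{i=1}^nY_i\ge0\Big)\le\big(\mathbb E e^{uY}\big)^n\le\exp\big(n\,\mathbb E[e^{uY}-1]\big).\tag{2}$$

Since $k!\ge2\cdot3^{k-2}$ for $k\ge2$, the exponential series gives

$$e^z-1\le z+\frac{z^2}{2(1-a/3)}\qquad\text{for }|z|\le a<3.\tag{3}$$

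We use Lyapunov's theorem in the following form (Billingsley, 1995, Theorem 27.3). For each $n$, let $S_n$ be a sum of $m=m_n$ independent copies of a variable $Y$ whose law may depend on $n$. If $m\mathbb E|Y|^3/(m\operatorname{Var}Y)^{3/2}\to0$, then $(S_n-\mathbb ES_n)/\sqrt{\operatorname{Var}S_n}$ converges in law to the standard normal distribution.

Finally, $\bar\Phi(t)=\int_0^\infty\varphi(t+z)\,dz$ shows that

$$\varphi(t+1)<\bar\Phi(t)<\tfrac12e^{-t^2/2}\qquad\text{for }t>0.\tag{4}$$

## 3 Generalization Bounds via a Single Sum

We work under the assumptions of [SWHH].

- **(A1)** The set $\Xi$ is compact, and $0\le\ell\le1$.
- **(A2)** The density $f$ has continuous and bounded partial derivatives up to order two, and $f_0>0$.
- **(A3)** The bandwidth satisfies $h\to0$ and $nh^p\to\infty$.

Assumptions (A1) and (A2) are in force throughout. We invoke (A3) only where stated; it is implied by (R). Let $H$ bound the operator norm of the Hessian of $f$ in the covariates, and set

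$$\beta=\frac{p(p+1)H\operatorname{vol}(\Xi)}{2f_0}\,h^2,\qquad c=2+\frac{2^p}{3}.$$

**Lemma 1.** *For every $\phi:\Xi\to[-1,1]$ and $j\in\{1,2\}$,*

$$\Big|\frac{n}{2N}\,\mathbb E\big[W^j\phi(\tilde\xi)\big]-\mathbb E_\gamma[\phi]\Big|\le\beta.$$

*Proof.* The functions $k_1=\mathcal K$ and $k_2=\mathcal K^2/\kappa$ are symmetric probability densities. In polar coordinates, $\int\|\theta\|^2k_j(\theta)\,d\theta=p(p+1)/j^2$. A change of variables gives

$$\frac{n}{2N}\,\mathbb E\big[W^j\phi(\tilde\xi)\big]=\frac1{f_0}\int_{\mathbb R^p}k_j(\theta)\int_\Xi\phi(\xi)f(\gamma-h\theta,\xi)\,d\xi\,d\theta.\tag{5}$$

Expand $f(\cdot,\xi)$ at $\gamma$. The constant term contributes $\mathbb E_\gamma[\phi]$, and the linear term integrates to zero. The remainder is at most $Hh^2\|\theta\|^2/2$ in absolute value, so it contributes at most $\beta$. ∎

We can now prove the main result. Part (ii), with $L=\ell(x,\cdot)$, is (GB).

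**Theorem 1.** *Let $L:\Xi\to[0,1]$ and $\epsilon>0$.*

*(i) For all $n$ and $h$ with $\beta\le\epsilon$,*

$$\mathbb P\big(\pm(\hat\mu-\mu)\ge\epsilon\big)\le\exp\Big(-\frac{N(\epsilon-\beta)^2}{\sigma^2+c\epsilon}\Big).$$

*(ii) If $\sigma>0$ and (R) holds, then*

$$\mathbb P\big(|\hat\mu-\mu|\ge\epsilon\big)=\exp\Big(-(1+o(1))\frac{N\epsilon^2}{\sigma^2}\Big),$$

*and the same is true of each one-sided probability.*

*Proof.* Replacing $L$ by $1-L$ exchanges the two tails, and under (R) a factor $2$ is absorbed by the $o(1)$. It therefore suffices to study the event (1). We may assume $\mu+\epsilon\le1$. In (i) the event is otherwise empty, and in (ii) this holds for large $n$ because $\sigma>0$ forces $\mu<1$. Lemma 1, applied to $L-\mu-\epsilon$ and to its square, gives

$$n\mathbb EY=2N(-\epsilon+e_1),\qquad n\mathbb EY^2=2N(\sigma^2+\epsilon^2+e_2),\qquad|e_1|,|e_2|\le\beta.\tag{6}$$

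*Upper bound.* Take $u=(\epsilon-\beta)/(\sigma^2+c\epsilon)$. Then $|uY|\le2^pu$. By the choice of $c$, and since $\beta\le\epsilon\le1$,

$$1-\frac{2^pu}{3}\ \ge\ \frac{\sigma^2+2\epsilon}{\sigma^2+c\epsilon},\qquad n\mathbb EY^2\le2N(\sigma^2+2\epsilon).$$

Hence (3) yields

$$n\,\mathbb E[e^{uY}-1]\le-2Nu(\epsilon-\beta)+Nu^2(\sigma^2+c\epsilon)=-\frac{N(\epsilon-\beta)^2}{\sigma^2+c\epsilon}.$$

By (2), this proves (i). Under (R) the exponent is $-(1+o(1))s$, where $s=N\epsilon^2/\sigma^2$. This is the upper bound in (ii).

*Lower bound.* Since $\epsilon\to0$, $h^2=o(\epsilon)$ and $|Y|\le2^p$, (6) gives

$$n\mathbb EY\sim-2N\epsilon,\qquad n\operatorname{Var}Y\sim n\mathbb EY^2\sim2N\sigma^2,\qquad n\mathbb E|Y|^3=O(N).\tag{7}$$

Fix $t>0$ and take integers $m\sim nt^2/(2s)$. By (7), a sum of $m$ copies of $Y$ has mean $\sim-t^2\sigma^2/\epsilon$, standard deviation $\sim t\sigma^2/\epsilon$, and Lyapunov ratio $O(\epsilon)$. Therefore

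$$\mathbb P(Y_1+\dots+Y_m\ge0)\to\bar\Phi(t).\tag{8}$$

Split the sample into $k=\lceil2s/t^2\rceil$ blocks, each of size $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. Since $s\to\infty$ and $s/n\to0$, (8) applies to both sizes. If every block sum is nonnegative, so is the total. By independence,

$$\mathbb P(\hat\mu-\mu\ge\epsilon)\ge\big(\bar\Phi(t)+o(1)\big)^k,\qquad\text{so}\qquad\liminf_{n\to\infty}\frac1s\log\mathbb P(\hat\mu-\mu\ge\epsilon)\ge\frac{2\log\bar\Phi(t)}{t^2}.$$

By (4), the right side tends to $-1$ as $t\to\infty$. ∎

**Remark 1.** The proof of (8) does not use $s\to\infty$. If the first two conditions of (R) hold and $s\to t^2/2>0$, we may take $m=n$ and obtain

$$\mathbb P\big(|\hat\mu-\mu|\ge\epsilon\big)\to2\bar\Phi(t)<e^{-t^2/2}.\tag{9}$$

In this case (GB) holds as an inequality but not as an identity. For fixed $\epsilon$, part (i) shows that under (A3) the probability still decays exponentially in $nh^p$, with $\sigma^2+c\epsilon$ in place of $\sigma^2$.

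### 3.1 Generalization Bounds

For $\lambda>0$, write $\Delta=c\lambda^2+2\beta$. Note that $\Delta=o(\lambda)$ whenever

$$\lambda\to0\qquad\text{and}\qquad h^2/\lambda\to0.\tag{R$'$}$$

**Corollary 1 (Generalization Bound).** *Let $L:\Xi\to[0,1]$. For all $n$, $h$ and $\lambda>0$,*

$$\mathbb P\big(\pm(\hat\mu-\mu)\ge\sigma\lambda+\Delta\big)\le e^{-N\lambda^2}.\tag{10}$$

*Suppose also that $\sigma>0$, that $\delta$ is fixed or tends to $0$, and that $\lambda=\sqrt{\log(1/\delta)/N}$ satisfies (R′). Then for large $n$, with probability at least $1-\delta$,*

$$|\hat\mu-\mu|\le(1+o(1))\,\sigma\sqrt{\log(1/\delta)/N}.$$

*Proof.* For $\epsilon=\sigma\lambda+\Delta$ we have

$$(\epsilon-\beta)^2\ge\epsilon(\epsilon-2\beta)=\epsilon(\sigma\lambda+c\lambda^2)\ge\lambda^2(\sigma^2+c\epsilon),$$

so Theorem 1(i) gives (10). If $\delta\to0$, the second claim follows by applying (10) to both tails with $\sqrt{\log(2/\delta)/N}\sim\lambda$ in place of $\lambda$. If $\delta$ is fixed, it follows from (9) with $\epsilon=\sigma\lambda$ and $e^{-t^2/2}=\delta$. ∎

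The second claim is Corollary 1 of [SWHH]. Parts (b) and (c) of Example 1 show that it needs the bias condition and $\sigma>0$. Inequality (10) needs neither. In particular, for fixed $\delta$ it gives the rate $n^{-2/(p+4)}$ at the usual bandwidth $h\asymp n^{-1/(p+4)}$.

We treat finite and continuous feasible sets together. Call a finite set $\mathcal X_0\subseteq\mathcal X$ a *$\rho$-cover* if every $x\in\mathcal X$ has some $x'\in\mathcal X_0$ with $\sup_\xi|\ell(x,\xi)-\ell(x',\xi)|\le\rho$. Passing from $x$ to $x'$ changes each of $\mu,\hat\mu,\sigma,\hat\sigma$ by at most $\rho$. For the last two, this holds because a standard deviation is a seminorm dominated by the supremum norm.

**Theorem 2 (Uniform Generalization Bound).** *Let $\mathcal X_0$ be a $\rho$-cover and $\lambda=\sqrt{\log(|\mathcal X_0|/\delta)/N}$. With probability at least $1-\delta$,*

$$\mu_x\le\hat\mu_x+\lambda\sigma_x+\Delta+(2+\lambda)\rho\qquad\text{for all }x\in\mathcal X.$$

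*Proof.* Apply (10) at each point of $\mathcal X_0$, take a union bound, and pass from $x'$ to $x$. ∎

For finite $\mathcal X$, take $\mathcal X_0=\mathcal X$ and $\rho=0$. Under (R′), the error term is $(1+o(1))\lambda\sigma_x$ for every $x$ with $\sigma_x>0$. This is Theorem 2 of [SWHH].

Now let $\mathcal X$ have diameter $D$, and let $\ell$ be $M$-Lipschitz in $x$. A maximal $(\eta/3)$-separated subset $\mathcal X_\eta$ is an $(M\eta/3)$-cover. Comparing volumes gives $|\mathcal X_\eta|\le(1+6D/\eta)^d$, which is $O(1)(D/\eta)^d$ for $\eta\le D$. Once $\Delta\le M\eta/3$, the error term is at most $\lambda\sigma_x+M\eta(1+\lambda)$. For fixed $\eta$ and $\delta$, this happens for large $n$ under (A3) alone, which gives Theorem 3 of [SWHH].

## 4 Suboptimality Bounds for the Regularization Scheme

Let $x^\star$ minimize (SO), and let $\hat x$ minimize the regularized problem of [SWHH]:

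$$\min_{x\in\mathcal X}\ \big\{F(x):=\hat\mu_x+\lambda\hat\sigma_x\big\}.\tag{RNW}$$

The next proposition bounds the regularized objective on both sides.

**Proposition 1.** *For each $x\in\mathcal X$ and $\lambda>0$, with probability at least $1-4e^{-N\lambda^2}$,*

$$\mu_x-3\Delta\le F(x)\le\mu_x+2\lambda\sigma_x+3\Delta.$$

*Proof.* Let $L=\ell(x,\cdot)$. The function $Q=(L-\mu)^2$ takes values in $[0,1]$. Its conditional mean is $\sigma^2$, and its conditional variance is at most $\mathbb E_\gamma[Q^2]\le\sigma^2$. Apply (10) to $L$ and to $Q$. With the stated probability,

$$|\hat\mu-\mu|\le\sigma\lambda+\Delta\qquad\text{and}\qquad\big|\hat{\mathbb E}_\gamma[Q]-\sigma^2\big|\le\sigma\lambda+\Delta.\tag{11}$$

Put $r=|\hat\sigma-\sigma|$. Since $\hat\sigma^2=\hat{\mathbb E}_\gamma[Q]-(\hat\mu-\mu)^2$ and $|\hat\mu-\mu|\le1$, we get $r(\hat\sigma+\sigma)\le2\sigma\lambda+2\Delta$. Hence $(r-2\lambda)(\hat\sigma+\sigma)\le2\Delta$. As $\hat\sigma+\sigma\ge r$, this gives $r\le2\lambda+\sqrt{2\Delta}$. Because $2\lambda^2\le\Delta$, it follows that $\lambda r\le2\Delta$. Combining this with the first inequality in (11) proves the claim. ∎

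**Theorem 3 (Suboptimality Bound).** *Let $\mathcal X_0$ be a $\rho$-cover containing $x^\star$, and let $\lambda=\sqrt{\log(4|\mathcal X_0|/\delta)/N}$. With probability at least $1-\delta$,*

$$\mu_{\hat x}\le\mu_{x^\star}+2\lambda\sigma_{x^\star}+6\Delta+(2+\lambda)\rho.$$

*Proof.* With probability at least $1-\delta$, the bounds of Proposition 1 hold at every point of $\mathcal X_0$. Let $x'\in\mathcal X_0$ approximate $\hat x$. Then

$$\mu_{\hat x}\le\mu_{x'}+\rho\le F(x')+3\Delta+\rho\le F(\hat x)+3\Delta+(2+\lambda)\rho.$$

Finally, $F(\hat x)\le F(x^\star)\le\mu_{x^\star}+2\lambda\sigma_{x^\star}+3\Delta$. ∎

For finite $\mathcal X$ and fixed $\tau>0$, Theorem 4 of [SWHH] bounds $\mu_{\hat x}-\mu_{x^\star}$, up to factors $1+o(1)$, by

$$2(\sigma_{x^\star}+\tau)\sqrt{\frac{\log(6|\mathcal X|/\delta)}{N}}+\frac{2\log\big(6|\mathcal X|(1+2/\tau)/\delta\big)}{N}.$$

Theorem 3 with $\rho=0$ gives this bound, without its second term, once $3\Delta\le\tau\lambda$. That holds for large $n$ under (R′), even if $\mathcal X$ and $\delta$ vary with $n$. If $\mathcal X$ and $\delta$ are fixed, (A3) alone suffices. In that case $2\lambda\sigma_{x^\star}+6\Delta$ eventually falls below every positive gap $\mu_x-\mu_{x^\star}$, so $\hat x$ is optimal with probability at least $1-\delta$.

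Theorem 5 of [SWHH] treats Lipschitz losses. It replaces $|\mathcal X|$ by $O(1)(D/\eta)^d$ and adds the term $(2+\lambda)M\eta$. It follows from Theorem 3 with $\mathcal X_0=\mathcal X_\eta\cup\{x^\star\}$ once $6\Delta\le M\eta+2\tau\lambda$. This holds for large $n$ under (R′), and also under (A3) alone when $\eta$ and $\delta$ are fixed.

## 5 Concluding Remarks

The guarantees above all follow from two moments of one bounded random variable. The proof also keeps the bias visible. For example, if $\mathcal X$ is finite, $\delta$ is fixed and $\sigma_{x^\star}=0$, Theorem 3 gives suboptimality $O(1/N+h^2)$. The exponential form of the kernel enters only through the constants, so the argument applies to any positive, bounded, symmetric kernel with a finite second moment. We have not revisited the dimensionality reduction scheme or the conic and distributionally robust reformulations in [SWHH].

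## References

A. de Acosta. A new proof of the Hartman-Wintner law of the iterated logarithm. *Annals of Probability*, 11(2):270–276, 1983.

J.-Y. Audibert, R. Munos, and C. Szepesvári. Exploration-exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 410, 2009.

D. Bertsimas and N. Kallus. From predictive to prescriptive analytics. *Management Science*, 66(3):1025–1044, 2020.

P. Billingsley. *Probability and Measure*. Wiley, third edition, 1995.

L. Hannah, W. Powell, and D. Blei. Nonparametric density estimation for stochastic optimization with an observable state variable. In *Advances in Neural Information Processing Systems*, pages 820–828, 2010.

C. Joutard. Sharp large deviations in nonparametric estimation. *Journal of Nonparametric Statistics*, 18, 2006.

D. Louani. Some large deviations limit theorems in conditional nonparametric statistics. *Statistics*, 33, 1999.

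A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. In *Conference on Learning Theory*, 2009. arXiv:0907.3740.

A. Mokkadem, M. Pelletier, and B. Thiam. Large and moderate deviations principles for kernel estimators of the multivariate regression. *Mathematical Methods of Statistics*, 17, 2008. arXiv:math/0703341.

[SWHH] P. R. Srivastava, Y. Wang, G. A. Hanasusanto, and C. P. Ho. On data-driven prescriptive analytics with side information: A regularized Nadaraya-Watson approach. arXiv:2110.04855, 2021. Journal version: *Manufacturing & Service Operations Management*, doi:10.1287/msom.2024.0997.

Y. Wang, G. A. Hanasusanto, and C. P. Ho. Generalization bounds for contextual stochastic optimization using kernel regression. arXiv:2407.10764, 2024.

# Appendices

## A Proof of the Moderate Deviation Principle

Theorem 1 of [SWHH] allows unbounded $L$ and arbitrary open and closed sets. Its three conditions on $L$ imply those below. Write $r_j(t)=\int_\Xi L(\xi)^jf(t,\xi)\,d\xi$.

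**Theorem 4.** *Let $L:\Xi\to\mathbb R$ have $\sigma>0$. Suppose that $r_2$ is continuous at $\gamma$, that $r_1$ is twice differentiable at $\gamma$, and that $\sup_t\int_\Xi e^{uL(\xi)}f(t,\xi)\,d\xi<\infty$ for every $u\in\mathbb R$. Let $a_n\to\infty$, $a_nh^2\to0$ and $\nu_n:=nh^p/a_n^2\to\infty$. Put $T_n=a_n(\mu-\hat\mu)$ and $I(y)=g(\gamma)y^2/\sigma^2$. Then, for all open $\mathcal O\subseteq\mathbb R$ and closed $\mathcal C\subseteq\mathbb R$,*

$$\liminf_{n\to\infty}\frac{\log\mathbb P(T_n\in\mathcal O)}{\nu_n}\ge-\inf_{\mathcal O}I,\qquad\limsup_{n\to\infty}\frac{\log\mathbb P(T_n\in\mathcal C)}{\nu_n}\le-\inf_{\mathcal C}I.$$

*Proof.* Fix $y>0$. Then $\epsilon=y/a_n$ satisfies (R), and $s=N\epsilon^2/\sigma^2=\nu_nI(y)$. We first check the three relations in (7). The exponential moment condition makes $r_0,r_1,r_2$ bounded. Below, $C$ denotes constants independent of $n$.

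- Since $r_1$ is bounded and twice differentiable at $\gamma$, we have $|r_1(\gamma+v)-r_1(\gamma)-\nabla r_1(\gamma)^\top v|\le C\|v\|^2$ for all $v$. Thus (5) gives $n\mathbb E[WL]=2N(\mu+O(h^2))$. Lemma 1 gives $n\mathbb EW=2N(1+O(h^2))$. Hence $n\mathbb EY\sim-2N\epsilon$.
- Dominated convergence in (5) gives $n\mathbb E[W^2L^j]=2N(\mathbb E_\gamma[L^j]+o(1))$ for $j=0,1,2$. Hence $n\operatorname{Var}Y\sim n\mathbb EY^2\sim2N\sigma^2$.
- Since $W\le2^p$, we have $|Y|^3e^{|Y|}\le CWe^{C|L|}$. Hence (5) gives $n\mathbb E[|Y|^3e^{|Y|}]=O(N)$.

The lower bound in Theorem 1 was derived from (7) and (R) alone, so it remains valid. For the upper bound, use $e^z-1\le z+z^2/2+|z|^3e^{|z|}$ in (2), with $u=\epsilon/\sigma^2\to0$. This gives

$$n\,\mathbb E[e^{uY}-1]\le-(2+o(1))s+(1+o(1))s+O(Nu^3)=-(1+o(1))s.$$

The same reasoning applies to $-L$, so

$$\nu_n^{-1}\log\mathbb P(\pm T_n\ge y)\to-I(y)\qquad\text{for every }y>0.\tag{12}$$

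Let $\mathcal C$ be closed and nonempty. If $0\in\mathcal C$, there is nothing to prove. Otherwise apply (12) with $y=\min_{z\in\mathcal C}|z|$.

Let $\mathcal O$ be open and contain some $y>0$. It then contains an interval $[y,y')$ with $y'>y$. By (12), $\mathbb P(T_n\ge y')=o(\mathbb P(T_n\ge y))$, so the lower limit is at least $-I(y)$. Negative points are handled symmetrically. This suffices, because $I$ has the same infimum over $\mathcal O$ and over $\mathcal O\setminus\{0\}$. ∎

## B Details of Example 1

Take $p=q=1$, so that $\mathcal K(\theta)=e^{-|\theta|}/2$. Let $\psi_0,\psi_1$ be smooth densities with disjoint compact supports, and let the loss $L$ equal $j$ on the support of $\psi_j$. Set

$$f(t,\xi)=\varphi(t)\big[\pi(t)\psi_1(\xi)+(1-\pi(t))\psi_0(\xi)\big].$$

Then (A1) and (A2) hold in all three cases. Write $K_i=\mathcal K(\gamma^i/h)$. Under (A3), Chebyshev's inequality gives $(nh)^{-1}\sum_iK_i\to\varphi(0)$ in probability.

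**(a)** Choose $R$ with $1-e^{-R}>\epsilon$, and let $\pi\equiv\mu$, where $0<\mu<1-e^{-R}-\epsilon$. Consider the observations with $|\gamma^i|\le Rh$. By Chebyshev's inequality, their number divided by $nh$ tends in probability to $2R\varphi(0)<R$. Likewise, their share of the total weight tends to $1-e^{-R}>\mu+\epsilon$.

The losses are independent of the covariates. Requiring all these observations to have loss $1$ therefore gives, for large $n$,

$$\mathbb P(\hat\mu-\mu\ge\epsilon)\ge\tfrac12\exp\big(-nhR\log(1/\mu)\big).$$

In place of $R\log(1/\mu)$, (GB) predicts the coefficient $g(0)\epsilon^2/(\mu(1-\mu))$. This is strictly larger when $\mu$ is small.

**(b)** Here $\mu=\sigma=1/2$. The variable $(nh)^{-1}\sum_iK_i(L(\xi^i)-\mu)$ has mean

$$-\frac12\int\mathcal K(\theta)\sin^2(h\theta)\,\varphi(h\theta)\,d\theta\sim-\varphi(0)h^2$$

and variance $O(1/(nh))=o(h^4)$. Hence $(\mu-\hat\mu)/h^2\to1$ in probability, while $Nh^4\to\infty$. This proves the claim. It also rules out any error bound of order $N^{-1/2}$ at a fixed confidence level.

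**(c)** Here $\mu=1$ and $\sigma=0$. All weights are positive, so $\hat\mu<1$ as soon as one observation has loss $0$. This happens with probability $1-(\mathbb E\cos^2\tilde\gamma)^n\to1$.
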